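\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CTL}{\mathrm{CTL}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\PROP}{\mathrm{PROP}}
\newcommand{\sMC}{\mathrm{MC}^{s}}
\newcommand{\smodels}{\models^{s}}
\newcommand{\opA}{\mathsf{A}}
\newcommand{\opE}{\mathsf{E}}
\newcommand{\opP}{\mathsf{P}}
\newcommand{\opX}{\mathsf{X}}
\newcommand{\opU}{\mathbin{\mathsf{U}}}
\newcommand{\opW}{\mathbin{\mathsf{W}}}
\newcommand{\AF}{\mathsf{AF}\,}
\newcommand{\fz}{\rightsquigarrow}

\begin{document}
\title{A Short Proof that Model Checking\\ Synchronous Team CTL is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Krebs, Meier, and Virtema showed that model checking CTL under synchronous team semantics, with the structure and the team listed explicitly, is PSPACE-complete. We give a short proof that starts from the definition of PSPACE. The lower bound uses one team member per tape cell and the single formula $\AF p$, so the problem is hard already for this fixed formula. The upper bound handles all four until operators by one reachability test.
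\end{abstract}

\section{Introduction}

Temporal logics have served as specification languages for programs since the work of Pnueli \cite{pn77}. Among them, computation tree logic $\CTL$ owes much of its success to efficient model checking: deciding whether a state of a finite Kripke structure satisfies a formula is $\mathrm{P}$-complete \cite{ces86,sc02}.

In team semantics, which goes back to Hodges \cite{ho97} and V\"a\"an\"anen \cite{va07}, a formula is evaluated on many objects at once. Krebs, Meier, and Virtema \cite{kmv15} applied this idea to $\CTL$. In their synchronous semantics a team is a multiset of states. Each member follows a path of its own, but all members share one clock. The main theorem of \cite{kmv15} says that the shared clock makes model checking $\PSPACE$-complete. This theorem is our subject. We do not revisit satisfiability or the asynchronous semantics, whose complexity is derived in \cite{kmv15} from that of ordinary $\CTL$.

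The lower bound in \cite{kmv15} starts from the $\PSPACE$-hardness of quantified Boolean formulas. It has variable gadgets of different depths, a gadget for clauses and literals, an alternating prefix of next operators, and a conjunction of eventualities that matches literals with variables by their timing. None of this is needed. A team satisfies $p$ when all its members do, so $p$ already tests a conjunction of local conditions. An error in a step of a Turing machine is such a conjunction. We let the members guess the contents of the tape cells and let the clock run through the list of possible errors. Then $\AF p$ says that every attempt to write down an infinite computation contains an error, which means that the machine halts.

\emph{Related work.}
The theorem reappears as Theorem~9.6 of the extended article by Krebs, Meier, Virtema, and Zimmermann \cite{kmvz24}, whose introduction reports an improved construction and a corrected proof. Our description of the earlier argument refers to \cite{kmv15}. The article \cite{kmvz24} also proves hardness of path checking for team LTL, again from quantified Boolean formulas and with a formula that grows with the input.

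Our ingredients are classical. Checking a computation through local windows is the method of the Cook--Levin theorem \cite{co71}, and Orlin \cite{or85} captured $\PSPACE$ by repeating the same constraints along an infinite sequence. Kozen \cite{ko77} divided the checking of a computation among finite automata, one for each tape position. His automata read a common word, whereas the members of a team move independently and are only observed together. Making a proposition true at the members that a test does not concern is a device of \cite{kmv15}. For the upper bound we work in the product structure, as Kupferman, Vardi, and Wolper \cite{kvw00} do for concurrent programs. We bound the length of walks by the number of teams, as in \cite{kmv15}, and search them by Savitch's recursion \cite{sa70}. No result of these papers is assumed in the proofs below.

\emph{Results.}
We prove that synchronous model checking, with the structure and the team listed explicitly, is $\PSPACE$-complete under logspace reductions. The upper bound covers the full logic. The lower bound holds for the fixed formula $\AF p$. This also answers the question in \cite{kmv15} about system complexity, that is, how hard the problem can be when the formula is fixed.

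\emph{Structure of the paper.}
Section~\ref{sec:prelims} recalls the logic. Section~\ref{sec:properties} contains our only lemma, which is used for the upper bound. Section~\ref{sec:complexity} proves both bounds. We close with some remaining questions.

\section{Preliminaries}\label{sec:prelims}

\subsection{Complexity}
$\PSPACE$ is the class of languages decided by deterministic single-tape Turing machines in polynomial space. Hardness always refers to logspace many-one reductions.

\subsection{Temporal Logic}
Let $\PROP$ be a non-empty set of propositions. The formulas of $\CTL$ are given by
\[
\varphi::=p\mid\lnot p\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid
\opP\opX\varphi\mid\opP[\varphi\opU\varphi]\mid\opP[\varphi\opW\varphi]
\]
with $p\in\PROP$ and $\opP\in\{\opE,\opA\}$. As usual, $\AF p$ abbreviates $\opA[(p\lor\lnot p)\opU p]$.

A \emph{Kripke structure} $K=(W,R,\eta)$ has a finite non-empty set $W$ of states, a relation $R\subseteq W\times W$ in which every state has a successor, and a labelling $\eta\colon W\to2^{\PROP}$. A \emph{team} is a finite multiset of states. We list its members, with repetitions, as a tuple $T=(t_1,\dots,t_n)\in W^n$; the order does not affect satisfaction. For $T,T'\in W^n$ write $T\to T'$ if $t_jRt'_j$ for all $j$. A \emph{run from $T$} is an infinite sequence $T=T_0\to T_1\to\cdots$. Choosing a run is the same as choosing one infinite path from each member, so the following is the semantics of \cite{kmv15}.

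\begin{definition}[Synchronous team semantics]
Read $\Game$ as ``some'' if $\opP=\opE$ and as ``every'' if $\opP=\opA$. Omitting $K$ from the notation $K,T\smodels\varphi$, we define:
\begin{itemize}
\item $T\smodels p$ iff every member of $T$ is labelled with $p$.
\item $T\smodels\lnot p$ iff no member of $T$ is labelled with $p$.
\item $T\smodels\varphi\land\psi$ iff $T\smodels\varphi$ and $T\smodels\psi$.
\item $T\smodels\varphi\lor\psi$ iff the entries of $T$ can be divided into two possibly empty teams, one satisfying $\varphi$ and one satisfying $\psi$.
\item $T\smodels\opP\opX\varphi$ iff $\Game$ run from $T$ has $T_1\smodels\varphi$.
\item $T\smodels\opP[\varphi\opU\psi]$ iff $\Game$ run from $T$ meets the \emph{until condition}: there is a $k\ge0$ with $T_k\smodels\psi$ and $T_i\smodels\varphi$ for all $i<k$.
\item $T\smodels\opP[\varphi\opW\psi]$ iff $\Game$ run from $T$ meets the \emph{weak until condition}: it meets the until condition, or $T_i\smodels\varphi$ for all $i$.
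\end{itemize}
\end{definition}

Every team satisfies $p\lor\lnot p$. Hence $T\smodels\AF p$ iff every run from $T$ contains a team that satisfies $p$.

\section{A Property of Synchronous Semantics}\label{sec:properties}

An until formula can be evaluated by stopping each run as soon as its fate is known and looking at where it stands much later.

Fix $K$, a team size $n$, and formulas $\varphi,\psi$. Every team $S\in W^n$ has one of three \emph{types}. It is \emph{good} if it satisfies $\psi$, \emph{pending} if it satisfies $\varphi$ but not $\psi$, and \emph{bad} if it satisfies neither. Define
\[
S\fz S'\quad\text{iff}\quad
\begin{cases}
S\to S' & \text{if $S$ is pending,}\\
S=S' & \text{otherwise.}
\end{cases}
\]
Write $S\fz^N S'$ if a $\fz$-walk of exactly $N$ steps leads from $S$ to $S'$.

\begin{lemma}[Stopping]\label{lem:stop}
Let $T\in W^n$ and $N\ge|W|^n$. Then
\begin{enumerate}
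\item $T\smodels\opP[\varphi\opU\psi]$ iff $\Game$ $S$ with $T\fz^N S$ is good;
\item $T\smodels\opP[\varphi\opW\psi]$ iff $\Game$ $S$ with $T\fz^N S$ is good or pending.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the \emph{outcome} of a run be the type of its first non-pending team, or ``pending'' if there is no such team. A run meets the until condition iff its outcome is good, and the weak until condition iff its outcome is good or pending. So it suffices to show that the outcomes of the runs from $T$ are exactly the types of the teams $S$ with $T\fz^N S$.

Take a run from $T$. If all its teams are pending, its first $N$ steps form a $\fz$-walk to a pending team. Otherwise its first non-pending team $S$ is $\fz$-reachable from $T$. A shortest walk to $S$ has fewer than $|W|^n$ steps, and the loop $S\fz S$ pads it to $N$ steps.

Conversely, take a $\fz$-walk of $N$ steps from $T$ to $S$. If $S$ is pending, then so are all $N+1$ teams on the walk. Two of them coincide, and repeating the cycle between them gives a run of pending teams. If $S$ is not pending, it is the first non-pending team on the walk. Cut the walk at its first visit to $S$ and extend it to a run, which is possible because every state has a successor. In both cases the outcome is the type of $S$.
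\end{proof}

\section{Complexity Results}\label{sec:complexity}

We classify the following problem.

\medskip
\noindent\begin{tabular}{@{}lp{0.74\columnwidth}@{}}
\textbf{Problem:} & $\sMC$\\
\textbf{Input:} & A Kripke structure $K$ and a team $T$ of $K$, both listed explicitly, and a formula $\varphi$.\\
\textbf{Question:} & Does $K,T\smodels\varphi$ hold?
\end{tabular}
\medskip

\begin{theorem}\label{thm:hard}
$\sMC$ is $\PSPACE$-hard, even for the fixed formula $\AF p$.
\end{theorem}
\begin{proof}
Let $L\in\PSPACE$. Take a deterministic single-tape machine for $L$ with a polynomial space bound, and make it loop in place instead of rejecting. It then halts on an input $x$ iff $x\in L$.

Write the configurations on input $x$ as words of a common polynomial length $n$ over a fixed alphabet $\Gamma$, attaching the control state to the scanned symbol. Include an unused cell at each end and index the cells modulo $n$. The next content of a cell is a fixed function $f(a,b,c)$ of its own content $b$ and the contents $a,c$ of its neighbours. If $b$ carries a halting state, let $f(a,b,c)$ be a symbol outside $\Gamma$.

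For a cell $i$ and letters $a,b,c\in\Gamma$, call the following condition on a pair of words $u,v\in\Gamma^n$ an \emph{error}:
\begin{gather*}
u(i-1)=a\ \land\ u(i)=b\ \land\ u(i+1)=c\\
{}\land\ v(i)\ne f(a,b,c).
\end{gather*}
Each of the four conjuncts concerns a single cell. List the errors as $E_1,\dots,E_m$, where $m=n|\Gamma|^3$. If $u$ is a configuration of the computation on $x$, then $(u,v)$ is free of errors iff $u$ is not halting and $v$ is its successor. Thus, with $u_0$ the initial configuration,
\begin{equation}\label{eq:machine}
\begin{split}
x\notin L\ \text{ iff }\ &\text{there are $u_1,u_2,\ldots\in\Gamma^n$ such that}\\
&\text{every $(u_r,u_{r+1})$, $r\ge0$, is free of errors.}
\end{split}
\end{equation}

The structure $K$ has an unlabelled state $(j,y)$ for every cell $j$ and letter $y\in\Gamma$. For every $j$ and all $y,z\in\Gamma$ it has a chain through $m$ further states,
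\[
(j,y)\to(j,y,z,1)\to\dots\to(j,y,z,m)\to(j,z).
\]
Label $(j,y,z,k)$ with $p$ unless the values $u(j)=y$ and $v(j)=z$ violate a conjunct of $E_k$ that concerns cell $j$. The team $T$ has one member $(j,u_0(j))$ for each cell $j$. Every state has a successor. Since $\Gamma$ and $f$ are fixed, $K$ has $O(n^2)$ states, and $K$ and $T$ can be printed in logarithmic space.

Every $m+1$ steps, each member freely chooses a new letter. So the runs from $T$ correspond exactly to the sequences $u_1,u_2,\ldots\in\Gamma^n$. At time $r(m+1)$ member $j$ is in $(j,u_r(j))$, and the team does not satisfy $p$. At time $r(m+1)+k$, for $1\le k\le m$, member $j$ is in $(j,u_r(j),u_{r+1}(j),k)$. By the labelling, this team satisfies $p$ iff $(u_r,u_{r+1})$ has the error $E_k$. By \eqref{eq:machine}, a run on which the team never satisfies $p$ therefore exists iff $x\notin L$. Hence $K,T\smodels\AF p$ iff $x\in L$.
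\end{proof}

\begin{theorem}\label{thm:upper}
$\sMC$ is in $\PSPACE$.
\end{theorem}
\begin{proof}
Let $\ell$ be the length of the input and put $N=2^{\ell^2}$. All teams below have $n\le\ell$ members. So each fits into $O(\ell^2)$ bits, and $|W|^n\le\ell^\ell\le N$.

We decide whether a team $T$ satisfies a formula by recursion on the formula. Literals and conjunctions are immediate. For a disjunction, go through all divisions of $T$. For $\opP\opX\varphi$, go through all $S$ with $T\to S$; each such step begins a run. For $\opP[\varphi\opU\psi]$ and $\opP[\varphi\opW\psi]$, go through all $S\in W^n$, compute the type of $S$ by recursive calls on $\varphi$ and $\psi$, test whether $T\fz^N S$, and apply Lemma~\ref{lem:stop}. The test uses Savitch's recursion:
\[
S_1\fz^{2^{i+1}}S_3\ \text{ iff }\ \exists S_2\colon S_1\fz^{2^i}S_2\text{ and }S_2\fz^{2^i}S_3.
\]
The candidates $S_2$ and the two subtests are handled one after another in the same space. This takes a stack of $O(\ell^2)$ frames of $O(\ell^2)$ bits each. A single step $S_1\fz S_2$ is decided by computing the type of $S_1$ and then inspecting $R$ or comparing the two teams.

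Thus a call on a formula keeps $O(\ell^4)$ bits of its own, including this stack, and has at most one call on an immediate subformula open at any time. These calls are nested at most $\ell$ deep, so $O(\ell^5)$ bits suffice.
\end{proof}

\begin{corollary}
$\sMC$ is $\PSPACE$-complete, and so is its restriction to the formula $\AF p$.
\end{corollary}

\section{Future Work}
Theorem~\ref{thm:hard} shows that every fragment containing $\AF p$ is as hard as the full logic. It does not classify the fragments with existential path quantifiers only. Moreover, the structure in the reduction depends on the input, so the question in \cite{kmv15} about model checking over a fixed structure is not addressed here.

\section{Conclusion}
We have reproved that model checking synchronous team $\CTL$ on explicitly listed structures and teams is $\PSPACE$-complete. Both bounds come from viewing a team as one vertex of an exponentially large graph. This graph can be searched in polynomial space, and asking whether some run in it avoids $p$ forever is enough to simulate a polynomial-space machine.

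\end{document}
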